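\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Price of Iteration Truncation in Lossless\\ Energy Sharing Between EV Charging Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charging stations that share energy in real time can exchange only a few messages before each dispatch, so their negotiation has to be truncated. This paper determines the cost of allowing only $k$ rounds between neighbors per slot, whichever algorithm is used. We assume lossless batteries without power limits, lossless uncongested lines, constant tariffs, and supply-demand mismatches that are i.i.d.\ over time. Suppose first that the mismatches are Gaussian with an arbitrary known covariance, that the community is nearly balanced on average, and that battery sizes can be chosen at a common price. For every connected network and every $k$, the least sum of battery rent and avoidable grid cost is then given, up to universal constants, by explicit second-order cone programs. A prediction-free algorithm with a linear sharing rule attains this order, and no nonlinear or randomized protocol improves on it by more than a constant factor. We then fix the batteries and obtain exact exponents. On a long ring of stations with capacity $2S$ and i.i.d.\ centered mismatches of variance $\sigma^2$ with finite exponential moments, the least grid cost per station is $\exp(-(1+o(1))S\sqrt{k}/\sigma)$ as $S\to\infty$. For independent Gaussian mismatches we also find the exponent on lattices of every higher dimension.
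\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} electric vehicle (EV) charging station with its own photovoltaic (PV) generation alternates between surplus and deficit. Since it sells to the grid for less than it buys, these fluctuations cost money. A battery averages them over time, and energy sharing averages them over stations. Sharing, however, needs agreement, and a short dispatch interval leaves room for only a few rounds of messages. A designer therefore has to know how much storage and grid trading a limit on the number of rounds makes unavoidable.

Lyapunov optimization \cite{neely} is the usual tool for operating storage without forecasts. It was combined with the alternating direction method of multipliers (ADMM) \cite{boyd} for storage networks in \cite{qin}. Our starting point is the work of Yan and Chen \cite{yan}, who applied this combination to charging stations. They proposed to stop ADMM at a preset iteration and let each pair trade the smaller of its two proposals. In their three-station example, a cap of four iterations raises the cost by only $0.12\%$. Their optimality bound, however, assumes that the problem of each slot is solved exactly. For fixed power ratings it is inversely proportional to battery capacity, and it depends on neither the network nor the number of iterations.

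Performance limits have been studied for centralized controllers. Kanoria, Montanari, Tse and Zhang \cite{kmtz} quantified the joint effect of storage and line capacity on one- and two-dimensional grids, and Dey et al.\ \cite{dey} sized both resources for two nodes. In those models the obstacle is line capacity, and information travels instantly. Limited information is the subject of team theory, where linear rules are optimal for Gaussian data, quadratic costs and partially nested information \cite{radner,ho}; finite communication speed is treated in \cite{bamieh}. These results do not cover hard battery limits and a piecewise linear bill. The closest work on local information is that of Ambrus, Gao and Mil\'an \cite{ambrus}. They study one-period risk sharing in which a transfer may depend only on what both parties observe, and they solve it for exponential utilities and Gaussian endowments. In their model nothing is stored and information does not spread. To our knowledge, the best cost achievable on a given network with storage and $k$ rounds per slot has not been determined.

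This paper determines that cost in the lossless, uncongested model of Section~\ref{sec:model}. It makes three contributions.
\begin{enumerate}
\item For Gaussian mismatches, a nearly balanced community and freely chosen battery sizes, we characterize the optimal cost up to universal constants. The result holds for every connected network, every covariance and every $k$. The upper bound is an explicit algorithm with a few virtual queues per station. The lower bound covers all $k$-round protocols, with messages of any size (Propositions~\ref{prop:upper} and~\ref{prop:lower}).
\item For $n$ balanced stations with independent Gaussian mismatches of equal variance, the ring is the worst network up to a constant. Let $T$ be the ratio of the tariff spread to the battery rent. Order $1+n\log^2(2T)/T$ rounds bring every network within a constant factor of the offline optimum, and the ring needs that many (Proposition~\ref{prop:rounds}).
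\item For identical independent stations with fixed batteries on a large lattice, we find the exact exponent of the optimal cost as the batteries grow. On a ring it is $S\sqrt k/\sigma$ for every centered law with finite exponential moments. In higher dimensions we obtain it for Gaussian mismatches (Proposition~\ref{prop:sharp}).
\end{enumerate}

Several ideas are borrowed. Clipping a virtual storage level appears in \cite{kmtz}. Averaging over balls is the local equal sharing rule of \cite{ambrus}, used here at growing radii, and the condition we impose on test prices is their local Borch rule. Grouping scales doubly exponentially comes from chaining \cite{talagrand}. On a ring, our virtual storage level is a discrete form of the cone construction of a log-correlated field \cite{bacry}, and the lower bound uses a barrier in the manner of Bramson \cite{bramson}. The main new step is to construct, on an arbitrary network, bounded test prices that no local transfer can exploit and that reveal themselves too late for grid trades to exploit.

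\section{Mathematical Formulation}\label{sec:model}
\subsection{System Overview}
The $n$ stations are the vertices of a connected graph. Neighbors $i\sim j$ can exchange energy and messages. Let $B_i(r)$ be the set of stations within $r$ hops of $i$. Time slots are $t=1,2,\dots$. We write $y^+=\max\{y,0\}$, and $\clip(y,S)$ is the point of $[-S,S]$ nearest to $y$.

\subsection{Modelling of Charging Station}
\subsubsection{Supply-Demand Mismatch}
PV generation minus charging demand at station $i$ is $\mu_i+\xi_i(t)$. The vectors $\xi(t)$ are i.i.d.\ copies of a centered vector $\xi$, whose coordinates may be dependent. Let $\mu=-\sum_i\mu_i$ be the mean deficit of the community. We take $\mu\ge0$; a mean surplus is handled by reversing all signs.

\subsubsection{Battery, Sharing and Grid Trading}
Station $i$ has a battery of capacity $2S_i$, and $x_i(t)$ is its level measured from the midpoint. It receives $e_{ij}(t)$ from neighbor $j$ and sells $w_i(t)$ to the grid; either quantity may be negative. Starting from $x_i(0)=0$, the constraints are
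\begin{gather}
x_i(t)=x_i(t-1)+\mu_i+\xi_i(t)+\sum_{j\sim i}e_{ij}(t)-w_i(t),\label{eq:balance}\\
|x_i(t)|\le S_i,\qquad e_{ij}(t)+e_{ji}(t)=0.\label{eq:limits}
\end{gather}
Unlike \cite{yan}, we omit conversion losses, degradation, power and line limits, load shedding and price variation. This leaves communication as the only obstacle to sharing.

\subsubsection{Operating Cost}
The grid sells at price $c^b$ and buys at price $c^s<c^b$. Payments between stations cancel. By \eqref{eq:balance} and \eqref{eq:limits}, the time average of $\sum_i\E w_i(t)$ tends to $-\mu$. The long-run bill per slot is therefore $c^b\mu+(c^b-c^s)\gamma$, where
\begin{equation}
\gamma=\limsup_{\bar t\to\infty}\frac1{\bar t}\sum_{t=1}^{\bar t}\sum_i\E\, w_i(t)^+ .
\end{equation}
Only the second term is avoidable. Each unit of $S_i$ costs a rent $\rho$ per slot. Put $T=(c^b-c^s)/\rho$, and assume $T\ge1$. In units of $\rho$, rent plus avoidable grid cost equals
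\begin{equation}\label{eq:J}
J=\sum_iS_i+T\gamma .
\end{equation}

\subsubsection{Truncated Communication}
At time $t$, we say that slot $t-s+1$ has \emph{age} $s$. With $k\ge1$ rounds per slot, a mismatch of age $s$ can be known at most $ks$ hops from its source. It can thus be known to both $i$ and $j$ only if its source lies in
\[
D_{ij}(s)=B_i(ks)\cap B_j(ks).
\]
A \emph{$k$-round policy} satisfies \eqref{eq:balance}, \eqref{eq:limits} and two further conditions. First, all decisions in slot $t$ are integrable functions of $\xi(1),\dots,\xi(t)$ and of a shared random seed independent of the mismatches. Second, $e_{ij}(t)$ depends only on the seed and on
\begin{equation}\label{eq:data}
\mathcal D_{ij}(t)=\big(\xi_a(t-s+1):\ 1\le s\le t,\ a\in D_{ij}(s)\big).
\end{equation}
Any protocol that negotiates for $k-1$ rounds and then settles each line from the two final proposals is a $k$-round policy. This includes ADMM run for a fixed number of iterations and followed by the settlement rule of \cite{yan}. The definition even lets battery and grid decisions use the whole past of the network. Our lower bounds hold despite this freedom, and our algorithms do not use it.

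\subsection{Offline and Truncated Optimization}
Let $J_k$ be the infimum of \eqref{eq:J} over battery sizes and $k$-round policies. Let $J_{\rm off}$ be the infimum when all operating decisions may use the entire future of the network. Computing $J_k$ is a decentralized stochastic control problem with state constraints, in which every line has different information. The next section reduces it to static convex programs.

\section{Online Algorithm}\label{sec:online}
Throughout this section we assume:

\noindent\textbf{A1}: $\xi$ is Gaussian, with an arbitrary covariance matrix.

\subsection{Problem Modification}
Let $\mathcal Y_s$ be the set of random vectors $Y$ of the form
\begin{equation}\label{eq:Y}
Y_i=\xi_i+\sum_{j\sim i}f_{ij},\qquad f_{ij}=-f_{ji}\ \text{ a linear function of }(\xi_a)_{a\in D_{ij}(s)} .
\end{equation}
These are the linear ways to redistribute the mismatch of one slot by the time it reaches age $s$. For a finite set $R$ of nonnegative integers, define
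\begin{equation}\label{eq:Phi}
\Phi(R)=\min\Big\{\sum_i\Big(\sum_{r\in R}2^r\,\E Y_{i,r}^2\Big)^{1/2}:\ Y_{\cdot,r}\in\mathcal Y_{2^r}\text{ for }r\in R\Big\}.
\end{equation}
This is a second-order cone program in the coefficients of the $f_{ij}$. Its value is the distance from a point to a subspace in a finite-dimensional normed space, so the minimum is attained. Also, $\Phi(\emptyset)=0$, and $\Phi$ is nondecreasing in $R$.

Let $m=\lfloor\log_2T\rfloor$. For $0\le h\le m$ and $\ell\ge0$, put
\begin{equation}\label{eq:Psi}
R_\ell^h=\{0\le r\le h:\ 2^\ell\le m-r+1<2^{\ell+1}\},\qquad
\Psi_h=\sum_{\ell\ge0}2^{\ell/2}\,\Phi(R_\ell^h).
\end{equation}
To interpret this, note that about $2^r$ slots have age near $2^r$. Their contribution to a battery is renewed about $2^{m-r}$ times in $T$ slots, so it needs a margin of order $\sqrt{m-r+1}$ standard deviations. The set $R_\ell^h$ collects the ages that need about the same margin.

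Our second assumption says that the community is nearly balanced:

\noindent\textbf{A2}: $16\mu\le\Psi_0$.

Since $\sum_iY_i=\sum_i\xi_i$, A2 holds whenever $16\mu$ is at most the standard deviation of $\sum_i\xi_i$. From now on, $h$ is the largest integer in $[0,m]$ with
\begin{equation}\label{eq:h}
16\mu\,2^h\le\Psi_h ,
\end{equation}
and we write $R_\ell=R_\ell^h$ and $\Psi=\Psi_h$. If $\mu=0$, then $h=m$. The index $\ell$ runs over the nonempty sets $R_\ell$, of which there are at most $1+\log_2(m+1)$. We denote by $\ell^*$ the index with $h\in R_{\ell^*}$.

\subsection{Virtual Queue Based Method}
Take minimizers $Y_{i,r}$ and $f_{ij,r}$ of \eqref{eq:Phi} for each $R_\ell$, and set
\[
v_{i,\ell}=\Big(\sum_{r\in R_\ell}2^r\E Y_{i,r}^2\Big)^{1/2},\qquad\text{so that}\quad\sum_iv_{i,\ell}=\Phi(R_\ell).
\]
For a linear function $y$ of $\xi$, we write $y[s]$ for its value on $\xi(t-s+1)$, where $t$ is the current slot. We set $y[s]=0$ for $s>t$.

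\subsubsection{Assign Weights to Ages}
Let $\kappa=2$ if $h=m$, and $\kappa=2^{12}$ otherwise. Put $H_r=2^{r+1}$ for $r<h$ and $H_h=\kappa2^h$. For $s\ge1$ and $0\le r\le h$, define
\[
\chi_r(s)=\min\{1,(2-s/H_r)^+\},\qquad \varphi_r(s)=\chi_r(s)-\chi_{r-1}(s),
\]
with $\chi_{-1}=0$ and $\varphi_r(0)=0$. The weights $\varphi_r$ are nonnegative and sum to $\chi_h$. Moreover, $\varphi_r(s)=0$ unless $2^r\le s<2H_r$.

\subsubsection{Determine the Shared Energy}
Divide the mean deficit into shares $\beta_i=\mu v_{i,\ell^*}/\Phi(R_{\ell^*})$, or $\beta_i=\mu/n$ if the denominator vanishes. As the graph is connected, there are constant transfers $\bar e_{ij}=-\bar e_{ji}$ with $\mu_i+\sum_{j\sim i}\bar e_{ij}=-\beta_i$. Set $e_{ij}(t)=F_{ij}(t)-F_{ij}(t-1)$, where
\begin{equation}\label{eq:F}
F_{ij}(t)=t\bar e_{ij}+\sum_{s\ge1}\Big(\sum_{r=0}^h\varphi_r(s)f_{ij,r}[s]+(1-\chi_h(s))f_{ij,h}[s]\Big).
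\end{equation}
Thus the mismatch of each slot is redistributed repeatedly as knowledge of it spreads.

\subsubsection{Construct Virtual Queues}
Station $i$ keeps one virtual queue for each $\ell$ and reserves a part $S_{i,\ell}$ of its battery for it:
\begin{equation}\label{eq:Q}
Q_{i,\ell}(t)=\sum_{s\ge1}\sum_{r\in R_\ell}\varphi_r(s)Y_{i,r}[s],\qquad
S_{i,\ell}=3\sqrt{2\kappa}\,2^{\ell/2}v_{i,\ell}.
\end{equation}
Its battery size and level are
\begin{equation}\label{eq:x}
S_i=\sum_\ell S_{i,\ell},\qquad x_i(t)=\sum_\ell\clip\big(Q_{i,\ell}(t),S_{i,\ell}\big).
\end{equation}
The grid trade $w_i(t)$ is then determined by \eqref{eq:balance}.

\subsection{Feasibility Guarantee and Performance Analysis}
\begin{proposition}\label{prop:upper}
Under A1 and A2, the rules \eqref{eq:F}--\eqref{eq:x} define a $k$-round policy with $J\le274\,\Psi$. If $\mu=0$, then $J\le8\,\Psi$.
\end{proposition}

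The proof is in Appendix~\ref{app:upper}. This policy shares energy linearly and ignores the state of charge when it does so. One might hope to gain much by steering energy away from batteries that are nearly full. The following result rules this out on every network.

\begin{proposition}\label{prop:lower}
Under A1 and A2, every $k$-round policy, with any battery sizes, has $J\ge\Psi/1408$. Hence
\begin{equation}\label{eq:main}
\Psi/1408\ \le\ J_k\ \le\ 274\,\Psi
\end{equation}
for every connected network, every covariance, every $k\ge1$ and every $T\ge1$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The constants are far apart and have not been optimized. The point of \eqref{eq:main} is that they depend on no parameter of the system, so $\Psi$ describes the joint effect of topology, correlation, battery price and truncation.

\section{Distributed Implementation}
\subsection{Message Passing}
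Algorithm~\ref{alg} carries out the policy. It uses no forecasts, but its design step needs the means and the covariance. Its messages relay observations, so we make no claim about privacy or message size. Observations older than $2H_h$ slots can be discarded.

\begin{algorithm}[ht]
\caption{Energy Sharing With $k$ Rounds per Slot}\label{alg}
\begin{algorithmic}[1]
\STATE Before operation, solve \eqref{eq:Phi} and determine $h$, $\bar e_{ij}$ and $S_{i,\ell}$.
\FOR{each slot $t$, at every station $i$ in parallel}
\STATE Observe $\xi_i(t)$.
\STATE For $k$ rounds, send the neighbors all observations not yet sent.
\STATE Compute $e_{ij}(t)$ from \eqref{eq:F} for each neighbor $j$.
\STATE Update the queues \eqref{eq:Q} and the battery level \eqref{eq:x}.
\STATE Trade the remainder of \eqref{eq:balance} with the grid.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Number of Iterations Required}
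We now compare the truncated optimum with the offline optimum.

\begin{proposition}\label{prop:rounds}
Let $\mu=0$, and let the $\xi_i$ be independent Gaussians of variance $\sigma^2>0$. There are universal constants $c,C>0$ such that, on every connected network,
\[
c\,\sigma\sqrt{nT}\le J_{\rm off}\le C\sigma\sqrt{nT},\qquad
J_k\le C\sigma\Big(\sqrt{nT}+\frac{n\log(2T)}{\sqrt k}\Big).
\]
On the ring with $n\ge3$ stations, we also have
\[
J_k\ge c\,\sigma\Big(\sqrt{nT}+\frac{n\log(2T)}{\sqrt k}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:rounds}. In this setting, $k\ge n\log^2(2T)/T$ gives $J_k=O(J_{\rm off})$ on every network. Conversely, $J_k\le AJ_{\rm off}$ on the ring forces $k\ge(c/CA)^2\,n\log^2(2T)/T$. For comparison, the case $n=1$ shows that stations operating alone pay order $n\sigma\sqrt T$ in total. A single round per slot therefore replaces a cost of order $\sigma\sqrt T$ per station by one of order at most $\sigma(\sqrt{T/n}+\log(2T))$.

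\section{Case Studies and Discussion}
\subsection{Setup}
On lattices we can keep the batteries fixed and find exact exponents. Let the network be the torus $(\mathbb Z/L\mathbb Z)^d$, with $S_i=S$ and $\mu_i=0$ for all $i$. Let the $\xi_i$ be i.i.d.\ and centered, with variance $\sigma^2>0$. Write $\gamma_k^*$ for the infimum of $\gamma/n$ over $k$-round policies. Complete pooling gives $\gamma/n\le\sigma/\sqrt n$, so whatever cost survives as $L\to\infty$ is caused by truncation. Let $N_s$ be the number of points of $\mathbb Z^d$ within $ks$ hops of the origin.

\subsection{Results}
\begin{proposition}\label{prop:sharp}
Fix $k$, $d$ and the law of $\xi_i$. Let first $L\to\infty$, taking either the upper or the lower limit of $\gamma_k^*$, and then $S\to\infty$.
\begin{enumerate}
\item[(a)] If $d=1$ and $\E e^{\theta\xi_i}<\infty$ for all real $\theta$, then
\[
-\log\gamma_k^*=(1+o(1))\,\frac{S\sqrt k}{\sigma}.
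\]
This remains true under the line limit $|e_{ij}(t)|\le kS$.
\item[(b)] If $d\ge2$ and $\xi_i$ is Gaussian, then
\[
-\log\gamma_k^*=(1+o(1))\,\frac{S^2}{2\sigma^2V},\qquad V=\sum_{s\ge1}\frac1{N_s}<\infty .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Part (a) covers all bounded mismatches and describes stations along a highway. There, one round per slot already makes the cost exponentially small in the battery size. Quadrupling the number of rounds has the same effect on the exponent as doubling every battery. In part (b), $V$ is of order $k^{-d}$, so extra rounds are worth much more on a planar network than on a highway.

\section{Conclusion}
This paper has studied the cost of truncated negotiation for lossless, uncongested energy sharing with constant tariffs and mismatches that are i.i.d.\ over time. The findings are as follows.

(1) For Gaussian mismatches, a nearly balanced community and freely sized batteries, the optimal cost on every network is $\Psi$ up to universal constants. A linear sharing rule attains this order.

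(2) If the stations are moreover independent, of equal variance and exactly balanced, order $1+n\log^2(2T)/T$ rounds suffice to come within a constant factor of the offline optimum. On a ring they are necessary.

(3) With large fixed batteries on a long ring of identical independent stations, whose mismatches are centered and have finite exponential moments, the optimal cost has exponent $S\sqrt k/\sigma$.

Conversion losses, congested lines, temporal correlation and prescribed battery sizes on general networks are not covered.

\appendices
\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
The value $f_{ij,r}[s]$ enters \eqref{eq:F} only when $s\ge2^r$, and then $D_{ij}(2^r)\subseteq D_{ij}(s)$. Hence $F_{ij}(t)$ and $F_{ij}(t-1)$ are functions of $\mathcal D_{ij}(t)$. For the same reason, station $i$ can compute its queues. The constraints \eqref{eq:limits} hold by construction, and
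\begin{equation}\label{eq:sumS}
\sum_iS_i=3\sqrt{2\kappa}\,\Psi .
\end{equation}

Let $Z_i(t)=\sum_s(1-\chi_h(s))Y_{i,h}[s]$. The weights in \eqref{eq:F} sum to one at each age, so \eqref{eq:Y} gives
\[
\sum_{u\le t}(\mu_i+\xi_i(u))+\sum_{j\sim i}F_{ij}(t)=-\beta_it+Z_i(t)+\sum_\ell Q_{i,\ell}(t).
\]
Write $\Delta$ for the increment from $t-1$ to $t$, and put $O_{i,\ell}=Q_{i,\ell}-\clip(Q_{i,\ell},S_{i,\ell})$. Then \eqref{eq:balance} yields
\begin{equation}\label{eq:w}
w_i(t)^+\le(\Delta Z_i-\beta_i)^++\sum_\ell|\Delta O_{i,\ell}|.
\end{equation}
We will use the following consequence of \eqref{eq:Psi} and $T<2^{m+1}$:
\begin{equation}\label{eq:scale}
2^{1-r}\le4^{2^\ell}/T\qquad\text{for }r\in R_\ell .
\end{equation}

\textbf{Step 1: Queue overflow.}
Different slots are independent, and $\sum_r\varphi_r\le1$. By Jensen's inequality,
\[
\Var Q_{i,\ell}(t)\le\sum_{r\in R_\ell}\sum_s\varphi_r(s)\E Y_{i,r}^2\le\sum_{r\in R_\ell}2H_r\E Y_{i,r}^2\le2\kappa v_{i,\ell}^2 .
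\]
A standard Gaussian $g$ satisfies $\Prob(|g|>z)\le e^{-z^2/2}$. Hence, for all $t$,
\begin{equation}\label{eq:tail}
\Prob\big(O_{i,\ell}(t)\ne0\big)\le\exp(-9\cdot2^\ell/2).
\end{equation}
Next, $\Delta Q_{i,\ell}=\sum_s\sum_{r\in R_\ell}(\varphi_r(s)-\varphi_r(s-1))Y_{i,r}[s]$. The functions $\chi_r$ decrease on disjoint intervals, so at each $s$ at most two of the $\varphi_r$ change. Each $\varphi_r$ rises in $2^r$ steps of size $2^{-r}$ and falls in $H_r$ steps of size $1/H_r$. Its squared increments therefore sum to at most $2^{1-r}$. Using \eqref{eq:scale},
\[
\Var\Delta Q_{i,\ell}\le4\sum_{r\in R_\ell}2^{-r}\E Y_{i,r}^2\le\big(4^{2^\ell}v_{i,\ell}/T\big)^2 .
\]
We have $|\Delta O_{i,\ell}|\le|\Delta Q_{i,\ell}|$, and $\Delta O_{i,\ell}=0$ unless $O_{i,\ell}$ is nonzero at $t-1$ or at $t$. The Cauchy--Schwarz inequality and \eqref{eq:tail} now give
\begin{equation}\label{eq:O}
\E|\Delta O_{i,\ell}|\le\sqrt2\,\big(4e^{-9/4}\big)^{2^\ell}v_{i,\ell}/T\le v_{i,\ell}/T .
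\end{equation}

\textbf{Step 2: Release of old mismatch.}
The increment $\Delta Z_i=H_h^{-1}\sum_{H_h<s\le2H_h}Y_{i,h}[s]$ is a centered Gaussian with standard deviation at most $\tau_i=v_{i,\ell^*}/(2^h\sqrt\kappa)$. We claim that
\begin{equation}\label{eq:Z}
\E(\Delta Z_i-\beta_i)^+\le v_{i,\ell^*}/T .
\end{equation}
This is clear if $\tau_i=0$. Otherwise the left side is at most $\frac12\tau_i\exp(-\beta_i^2/2\tau_i^2)$.

If $h=m$, this is at most $v_{i,\ell^*}/2^{m+1}$, which proves \eqref{eq:Z}.

If $h<m$, the maximality of $h$ gives $32\mu2^h>\Psi_{h+1}\ge\Psi_h\ge2^{\ell^*/2}\Phi(R_{\ell^*})$. Since $\sqrt\kappa=64$, it follows that $\beta_i\ge2\cdot2^{\ell^*/2}\tau_i$. The left side of \eqref{eq:Z} is then at most $2^{-h}v_{i,\ell^*}\exp(-2\cdot2^{\ell^*})$. The claim follows from \eqref{eq:scale} and $e^2>4$.

Combining \eqref{eq:w}, \eqref{eq:O} and \eqref{eq:Z} gives $T\gamma\le2\sum_\ell\Phi(R_\ell)\le2\Psi$. With \eqref{eq:sumS}, we obtain $J\le8\Psi$ if $\kappa=2$, and $J\le274\Psi$ if $\kappa=2^{12}$. \hfill$\qedsymbol$

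\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We multiply the energy balance of station $i$ by a random test price $\lambda_i$, chosen so that all shared energy cancels in expectation.

\textbf{Step 1: Dual variables.}
Fix $\ell$. Consider the space of arrays $(Y_{i,r})$, $r\in R_\ell$, of linear functions of $\xi$, identified when almost surely equal. Give it the norm appearing in \eqref{eq:Phi} and the pairing $\sum_{i,r}2^r\E z_{i,r}Y_{i,r}$. Then $\Phi(R_\ell)$ is the distance from the array $(\xi_i)$ to the subspace of arrays $(\sum_{j\sim i}f_{ij,r})$. By the Hahn--Banach theorem, there are linear functions $z_{i,r}$ of $\xi$ such that
\begin{align}
&\sum_{r\in R_\ell}2^r\E z_{i,r}^2\le1&&\text{for all }i,\label{eq:d1}\\
&\E\,z_{i,r}\xi_a=\E\,z_{j,r}\xi_a&&\text{for }i\sim j,\ a\in D_{ij}(2^r),\label{eq:d2}\\
&\sum_{r\in R_\ell}2^rc_r\ge\Phi(R_\ell),&&\text{where }c_r=\sum_i\E\,z_{i,r}\xi_i .\label{eq:d3}
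\end{align}
If some $c_r$ is negative, changing the sign of $z_{\cdot,r}$ preserves all three properties. So we may assume $c_r\ge0$.

\textbf{Step 2: Test prices.}
Fix $t\ge2^h$. Let $A_r$ be the set of integers in $(2^{r-1},2^r]$. The sets $A_0,\dots,A_h$ partition the ages $1,\dots,2^h$, and $2^{r-1}\le|A_r|\le2^r$. Define
\[
G_{i,\ell}=\sum_{r\in R_\ell}\sum_{s\in A_r}z_{i,r}[s]+\eta_{i,\ell}.
\]
Here the $\eta_{i,\ell}$ are auxiliary centered Gaussians, independent of each other and of everything else, with variances chosen so that $\Var G_{i,\ell}=1$. This is possible by \eqref{eq:d1}. Different $\ell$ involve different slots, so $G_i=(G_{i,\ell})_\ell$ is a standard Gaussian vector for each $i$. Put
\[
\theta_\ell=\tfrac14\,2^{\ell/2},\qquad p_\ell=\Prob(g>\theta_\ell),\qquad
\lambda_i=\prod_\ell\frac{\one\{G_{i,\ell}>\theta_\ell\}}{p_\ell},
\]
where $g$ is a standard Gaussian. Then $\lambda_i$ is bounded and nonnegative, and $\E\lambda_i=1$. Applying the Cauchy--Schwarz inequality to $\frac12=\E[\one\{g>\theta\}e^{\theta g-\theta^2/2}]$ shows that
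\begin{equation}\label{eq:p}
1/p_\ell\le4\exp(2^\ell/16).
\end{equation}

\textbf{Step 3: Shared energy cancels.}
Let $i\sim j$. For $s\in A_r$ we have $D_{ij}(s)\subseteq D_{ij}(2^r)$. By \eqref{eq:d2} and independence across slots, $G_i$ and $G_j$ have the same covariance with every entry of $\mathcal D_{ij}(t)$. Both have identity covariance matrix. The centered Gaussian vectors $(G_i,\mathcal D_{ij}(t))$ and $(G_j,\mathcal D_{ij}(t))$ therefore have the same law, and both are independent of the seed. For $u\le t$, the transfer $e_{ij}(u)$ is a function of $\mathcal D_{ij}(t)$ and the seed. Hence, however nonlinear that function is,
\begin{equation}\label{eq:cancel}
\E[\lambda_ie_{ij}(u)]+\E[\lambda_je_{ji}(u)]=0 .
\end{equation}
Let $\Xi_i=\sum_{s\le2^h}\xi_i[s]$. Sum \eqref{eq:balance} over the last $2^h$ slots, multiply by $\lambda_i$, take expectations and sum over $i$. By \eqref{eq:limits} and \eqref{eq:cancel},
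\begin{equation}\label{eq:tested}
\sum_i\E[\lambda_i\Xi_i]-\mu2^h\le2\sum_iS_i+\sum_{s\le2^h}\sum_i\E\big[\lambda_iw_i(t-s+1)^+\big].
\end{equation}

\textbf{Step 4: The left side.}
Gaussian regression gives $\E[\Xi_i\mid G_i]=\sum_\ell\E[\Xi_iG_{i,\ell}]\,G_{i,\ell}$. The number $\E[\lambda_iG_{i,\ell}]=\E[g\mid g>\theta_\ell]$ does not depend on $i$ and is at least $\theta_\ell$. Also, by \eqref{eq:d3} and $c_r\ge0$,
\[
\sum_i\E[\Xi_iG_{i,\ell}]=\sum_{r\in R_\ell}|A_r|c_r\ge\tfrac12\Phi(R_\ell).
\]
Thus $\sum_i\E[\lambda_i\Xi_i]\ge\Psi/8$. By \eqref{eq:h}, the left side of \eqref{eq:tested} is at least $\Psi/16$.

\textbf{Step 5: The grid term.}
Let $s\in A_r$ with $r\in R_\ell$, and put $q=m-r+1\ge2^\ell$. The factors of $\lambda_i$ with index $\ell'>\ell$ involve only their own auxiliary variables and slots later than $t-s+1$. They have mean one, and they are jointly independent of $w_i(t-s+1)$ and the remaining factors. By \eqref{eq:p}, the product of the remaining factors is at most $4^{\ell+1}\exp(2^{\ell+1}/16)\le4q^2e^{q/8}$. Therefore
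\[
\E\big[\lambda_iw_i(t-s+1)^+\big]\le4q^2e^{q/8}\,\E\,w_i(t-s+1)^+ .
\]
Since $|A_r|\le2^{m+1-q}\le2T\,2^{-q}$, the sum of these coefficients over all ages is at most
\[
8T\sum_{q\ge1}q^2\big(e^{1/8}/2\big)^q<88\,T .
\]
The coefficients do not depend on $t$. Averaging \eqref{eq:tested} over $t$ thus gives
\[
\Psi/16\le2\sum_iS_i+88\,T\gamma\le88\,J .
\]
Together with Proposition~\ref{prop:upper}, this proves \eqref{eq:main}. \hfill$\qedsymbol$

\section{Proof of Proposition~\ref{prop:rounds}}\label{app:rounds}
Here $h=m$. By \eqref{eq:main}, estimates of $\Psi$ give estimates of $J_k$.

\textbf{Step 1: Any network.}
Divide each $\xi_a$ equally among the stations of $B_a(ks)$, and route the shares along shortest paths. Every line used has both ends in $B_a(ks)$, so $a\in D_{ij}(s)$ for that line. Hence
\begin{equation}\label{eq:ball}
Y_i=\sum_{a\in B_i(ks)}\frac{\xi_a}{|B_a(ks)|}
\end{equation}
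defines an element of $\mathcal Y_s$. Connectedness gives $|B_a(ks)|\ge\min\{n,ks\}$, so
\[
\sum_i\E Y_i^2=\sum_a\frac{\sigma^2}{|B_a(ks)|}\le\sigma^2\Big(1+\frac n{ks}\Big).
\]
We have $|R_\ell|\le2^\ell$ and $\sum_{r\in R_\ell}2^r\le4T\,2^{-2^\ell}$. Applying the Cauchy--Schwarz inequality to the sum over $i$ in \eqref{eq:Phi}, we get
\[
\Phi(R_\ell)\le\sigma\big(4nT\,2^{-2^\ell}\big)^{1/2}+\sigma n\big(2^\ell/k\big)^{1/2}.
\]
Multiplying by $2^{\ell/2}$ and summing over $2^\ell\le m+1$ proves the upper bound on $J_k$. In the other direction, $\sum_iY_i=\sum_i\xi_i$ gives
\begin{equation}\label{eq:top}
\Psi\ge\Phi(\{m\})\ge\sigma\sqrt{n2^m}\ge\sigma\sqrt{nT/2}.
\end{equation}

\textbf{Step 2: The ring.}
Let $Y\in\mathcal Y_s$. The coefficients of $\xi_a$ in the $Y_i$ sum to one and vanish for $i\notin B_a(ks)$. Since $|B_a(ks)|\le3ks$, we have $\sum_i\E Y_i^2\ge n\sigma^2/(3ks)$. Program \eqref{eq:Phi} is convex and invariant under rotations, so it has a minimizer whose $n$ summands are equal. For that minimizer,
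\[
\Phi(R_\ell)^2=n\sum_{r\in R_\ell}2^r\sum_i\E Y_{i,r}^2\ge\frac{n^2\sigma^2|R_\ell|}{3k}.
\]
As $2^\ell\ge|R_\ell|$ and $\sum_\ell|R_\ell|=m+1$, it follows that $\Psi\ge n\sigma(m+1)/\sqrt{3k}$. With \eqref{eq:top}, this proves the lower bound on the ring.

\textbf{Step 3: The offline optimum.}
We show that $J_{\rm off}=J_k$ for $k\ge n$. The bounds on $J_{\rm off}$ then follow from Step~1 by letting $k\to\infty$. The argument is the known optimality of greedy operation for a single battery (cf.\ \cite{su}).

Take any offline schedule, with total level $x$ and total grid trade $w$. Compare it with one battery of range $[-\sum_iS_i,\sum_iS_i]$ that absorbs the total mismatch and trades only what does not fit. Let $x'$ and $w'$ be its level and trade. In each of the cases $w'(t)>0$, $w'(t)=0$ and $w'(t)<0$, the two balance equations give
\[
w'(t)^++(x'(t)-x(t))^+\le(x'(t-1)-x(t-1))^++w(t)^+ .
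\]
Summing over $t$ and using $w^+\le\sum_iw_i^+$ shows that the single battery exports no more than the offline schedule. For $k\ge n$ every line knows all past mismatches. A $k$-round policy can then reproduce the single battery, by dividing $x'$ in proportion to the $S_i$, trading $w'$ at one station and routing along a spanning tree. \hfill$\qedsymbol$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Constants in $O(\cdot)$ may depend on $k$, $d$ and the law of $\xi_i$. Let $H$ be an integer, to be chosen independently of $L$, and take $L>2kH+2$. For $s\le H$, every ball $B_i(ks)$ then has $N_s$ points. Define
\[
M_{i,s}=\frac1{N_s}\sum_{a\in B_i(ks)}\xi_a,\qquad X_i(t)=\sum_{s\le H}M_{i,s}[s],\qquad V_H=\sum_{s\le H}\frac1{N_s}.
\]
Let $\Lambda(y)=\log\E e^{y\xi_i}$ and $\bar\Lambda(y)=\max\{\Lambda(y),\Lambda(-y)\}$. The latter is nondecreasing for $y\ge0$.

In case (a) we fix $\theta=2\sqrt k/\sigma$. There $N_s=2ks+1$, and $\Lambda(y)=\sigma^2y^2/2+O(|y|^3)$ for $|y|\le\theta$. Hence
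\begin{equation}\label{eq:asym}
V_H=\frac{\log H}{2k}+O(1),\qquad\sum_{s\le H}N_s\bar\Lambda(\theta/N_s)=\log H+O(1).
\end{equation}

\textbf{Step 1: A policy.}
By \eqref{eq:ball}, $M_{\cdot,s}\in\mathcal Y_s$. Let $f_{ij}^s$ be the corresponding transfers, and put $f_{ij}^0=0$. Set
\[
e_{ij}(t)=\sum_{s\le H}\Big(1-\frac{s-1}H\Big)\big(f_{ij}^s-f_{ij}^{s-1}\big)[s],\qquad
Q_i(t)=\sum_{s\le H}\Big(1-\frac sH\Big)M_{i,s}[s].
\]
Substituting $\sum_{j\sim i}f_{ij}^s=M_{i,s}-\xi_i$ gives
\[
\xi_i(t)+\sum_{j\sim i}e_{ij}(t)=Q_i(t)-Q_i(t-1)+X_i(t)/H .
\]
With $x_i=\clip(Q_i,S)$ we therefore have a $k$-round policy for which
\begin{equation}\label{eq:wlat}
\E|w_i(t)|\le\sigma\sqrt{V_H}/H+2\sup_u\E(|Q_i(u)|-S)^+ .
\end{equation}
For any $\theta>0$, the inequality $y^+\le e^{\theta y}/\theta$ and independence give
\begin{equation}\label{eq:chernoff}
\E(|Q_i(u)|-S)^+\le\frac2\theta\exp\Big(-\theta S+\sum_{s\le H}N_s\bar\Lambda(\theta/N_s)\Big).
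\end{equation}

In case (b), take $\theta=S/(\sigma^2V)$ and $H=\lceil\exp(S^2/2\sigma^2V)\rceil$. Then \eqref{eq:wlat} is $O(1/H)$ for large $S$, as required.

In case (a), take $H=\lceil\exp(S\sqrt k/\sigma)\rceil$. By \eqref{eq:asym}, the bound \eqref{eq:chernoff} is $O(1/H)$. So \eqref{eq:wlat} is $O(\sqrt{\log H}/H)$, as required.

For the line limit in (a), let $\delta$ be the distance from a station $a$ to the nearer end of the line $ij$. The coefficient of $\xi_a$ in $f_{ij}^s$ has a fixed sign and modulus $(ks-\delta)^+/N_s$. This modulus is nondecreasing in $s$ and grows by at most $k/N_s$ from $s-1$ to $s$. It is nonzero for at most $N_s$ stations. Thus \eqref{eq:chernoff} also holds with $e_{ij}(u)/k$ in place of $Q_i(u)$. Replacing $e_{ij}$ by $\clip(e_{ij},kS)$ and trading the difference with the grid adds only $O(1/H)$ to \eqref{eq:wlat}.

\textbf{Step 2: An inequality for every policy.}
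Fix $t\ge H$. Let $\lambda_i$ be a bounded function of $(M_{i,s}[s])_{s\le H}$, the same function for all $i$. For $i\sim j$, the sets $B_i(ks)\setminus D_{ij}(s)$ and $B_j(ks)\setminus D_{ij}(s)$ have equal size. Their mismatches of age $s$ are i.i.d.\ and independent of $\mathcal D_{ij}(t)$. So $(\lambda_i,\mathcal D_{ij}(t))$ and $(\lambda_j,\mathcal D_{ij}(t))$ have the same law, and \eqref{eq:cancel} holds.

Exchangeability within a ball gives $\E[\lambda_i\xi_i[s]]=\E[\lambda_iM_{i,s}[s]]$. Also, $\lambda_i$ is independent of $x_i(t-H)$. Testing \eqref{eq:balance} over the last $H$ slots, as in \eqref{eq:tested}, we obtain
\begin{equation}\label{eq:lat}
\E[\lambda X]\le S\big(\E|\lambda|+|\E\lambda|\big)+\frac1n\sum_i\sum_{s\le H}\E\big|\lambda_iw_i(t-s+1)\big| .
\end{equation}
Here $(\lambda,X)$ has the common law of the pairs $(\lambda_i,X_i(t))$. Since $\mu=0$, the upper limit of the time average of $\sum_i\E|w_i(t)|$ is $2\gamma$.

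\textbf{Step 3: Lower bound in case (b).}
Take $\lambda=\operatorname{sign}(X)\one\{|X|>S\}$, which has mean zero. Averaging \eqref{eq:lat} over $t$ gives
\[
\gamma/n\ge\E(|X|-S)^+/(2H).
\]
The variable $X$ is Gaussian with variance $\sigma^2V_H$. For fixed $H$, the right side is therefore $\exp(-(1+o(1))S^2/2\sigma^2V_H)$ as $S\to\infty$. Letting $H\to\infty$ completes case (b).

\textbf{Step 4: Lower bound in case (a).}
Drop the station index and write $M_s$ for $M_{i,s}[s]$. For each sign, define
\[
\mathcal L_s^\pm=\exp\sum_{s'=s}^H\big(\pm\theta M_{s'}-N_{s'}\Lambda(\pm\theta/N_{s'})\big).
\]
Let $\Prob^\pm$ be the probability measure with density $\mathcal L_1^\pm$. With $K=\exp((\log H)^{2/3})$, set
\[
\mathcal E^\pm=\{\mathcal L_s^\pm\le KH/s\ \text{ for all }s\le H\},\qquad
\lambda=\tfrac12\big(\mathcal L_1^+\one_{\mathcal E^+}-\mathcal L_1^-\one_{\mathcal E^-}\big).
\]
This $\lambda$ is bounded by $KH$, so \eqref{eq:lat} applies.

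Under $\Prob^\pm$ the $M_s$ are independent. Their means are $\Lambda'(\pm\theta/N_s)=\pm\theta\sigma^2/N_s+O(s^{-2})$, and their variances are $O(1/s)$. Since $\theta^2\sigma^2/2=2k$, the variable $\log\mathcal L_s^\pm$ has mean $\log(H/s)+O(1)$ under $\Prob^\pm$. It is a partial sum of independent terms with total variance $O(\log H)$. Kolmogorov's maximal inequality gives
\[
\Prob^\pm(\mathcal E^\pm)=1-O\big((\log H)^{-1/3}\big).
\]
Under $\Prob^\pm$, the variable $\pm X$ has mean $\theta\sigma^2V_H+O(1)$ and variance $O(\log H)$. By \eqref{eq:asym}, as $H\to\infty$,
\[
\E|\lambda|\le1,\qquad\E\lambda=o(1),\qquad\E[\lambda X]=(1+o(1))\,\frac{\sigma\log H}{\sqrt k}.
\]

On $\mathcal E^\pm$ we have $\mathcal L_1^\pm\le(KH/s)\,\mathcal L_1^\pm/\mathcal L_s^\pm$. The ratio $\mathcal L_1^\pm/\mathcal L_s^\pm$ has mean one and depends only on slots later than $t-s+1$. Therefore
\[
\E\big|\lambda_iw_i(t-s+1)\big|\le(KH/s)\,\E|w_i(t-s+1)| .
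\]
Averaging \eqref{eq:lat} over $t$ now gives
\[
(1+o(1))\frac{\sigma\log H}{\sqrt k}\le(1+o(1))S+2KH(1+\log H)\,\frac\gamma n .
\]
The $o(1)$ terms depend on neither the policy nor $L$. Fix $\varepsilon>0$ and choose $H=\lceil\exp((1+\varepsilon)S\sqrt k/\sigma)\rceil$. Then $\gamma/n\ge H^{-1-o(1)}$ as $S\to\infty$. Since $\varepsilon$ is arbitrary, this matches Step~1. A line limit only shrinks the class of policies, so the lower bound holds under it as well. \hfill$\qedsymbol$

\begin{thebibliography}{99}
\bibitem{neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, no.~1, 2011.
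\bibitem{qin} J.~Qin, Y.~Chow, J.~Yang, and R.~Rajagopal, ``Distributed online modified greedy algorithm for networked storage operation under uncertainty,'' \emph{IEEE Trans. Smart Grid}, vol.~7, no.~2, 2016.
\bibitem{yan} D.~Yan and Y.~Chen, ``A distributed online algorithm for promoting energy sharing between EV charging stations,'' arXiv:2204.07911, 2022.
\bibitem{kmtz} Y.~Kanoria, A.~Montanari, D.~Tse, and B.~Zhang, ``Distributed storage for intermittent energy sources: Control design and performance limits,'' arXiv:1110.4441, 2011.
\bibitem{dey} A.~Dey, V.~Khatana, A.~Mani, and M.~V. Salapaka, ``Storage and transport capacity design for a self-reliable two-node stochastic resource system,'' arXiv:2606.12707, 2026.
\bibitem{radner} R.~Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol.~33, no.~3, 1962.
\bibitem{ho} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~1, 1972.
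\bibitem{bamieh} B.~Bamieh and P.~G. Voulgaris, ``A convex characterization of distributed control problems in spatially invariant systems with communication constraints,'' \emph{Syst. Control Lett.}, vol.~54, no.~6, 2005.
\bibitem{ambrus} A.~Ambrus, W.~Y. Gao, and P.~Mil\'an, ``Informal risk sharing with local information,'' \emph{Rev. Econ. Stud.}, vol.~89, no.~5, 2022.
\bibitem{talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{bacry} E.~Bacry and J.-F. Muzy, ``Log-infinitely divisible multifractal processes,'' \emph{Commun. Math. Phys.}, vol.~236, 2003.
\bibitem{bramson} M.~D. Bramson, ``Maximal displacement of branching Brownian motion,'' \emph{Commun. Pure Appl. Math.}, vol.~31, no.~5, 1978.
\bibitem{su} H.-I. Su and A.~El Gamal, ``Modeling and analysis of the role of energy storage for renewable integration: Power balancing,'' \emph{IEEE Trans. Power Syst.}, vol.~28, no.~4, 2013.
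\end{thebibliography}

\end{document}
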